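# Contention resolution on a restrained channel with skewed clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic acknowledgment-based protocols whose transmission schedules are fixed in advance. There are $n$ stations, at most $k$ of them may be switched on in a round, and packets are injected by a leaky-bucket adversary. Hradovich, Klonowski and Kowalski showed that such protocols reach throughput $k/n$, up to polylogarithmic factors, when there is a global clock. Without one, no positive throughput is possible for $k<n$.

We determine what happens in between. Suppose that rounds are aligned, but the clocks differ by fixed, adversarially chosen offsets of at most $\Delta$ rounds. For $4\le k\le n$ and every finite $\Delta\ge\log^3k\,(\log\log k)^2$, the optimal throughput is
$$\Theta\left(\frac kn\cdot\frac{\log\Delta}{\sqrt{\Delta\log k}}+\frac{\log k}{n}\right).$$
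For finite $\Delta\ge k^2\ln k$ it equals $(\ln k\pm O(\log\log k))/n$. On an unrestrained channel with arbitrary offsets it equals $(1+o(1))\ln n/n$. The optimal schedules are obtained by the probabilistic method.

These limits are specific to fixed schedules. If each station may keep one of three states, then throughput $1-\varepsilon$ is achievable with restrain $2$ for any given finite skew.

***Index terms***— shared channel, adversarial queuing, channel restrain, clock skew, throughput, stability

## 1 Introduction

Devices that share a medium often share a power budget as well, which limits how many of them can be active at once. Hradovich, Klonowski and Kowalski [10] modeled this by the *$k$-restrained channel*. The simplest protocols for it, which they call acknowledgment-based, give each station a fixed list of rounds in which it transmits if it has a packet.

Their results show that these protocols depend heavily on timekeeping. With a perfect global clock, throughput $\Omega(k/(n\log^2n))$ is achievable. With no global clock and $k<n$, nothing is achievable, because the adversary can make all stations switch on together.

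A device that sleeps most of the time fits neither description: it knows the time approximately. The usual remedy is to stretch every round by a guard interval. For clocks that differ by up to $\Delta$ rounds, this divides the throughput by $\Theta(\Delta)$. We ask how much must really be lost, and how accurate the clocks have to be before a larger power budget pays off.

**Our contribution.** Let $\rho^*(n,k,\Delta)$ be the supremum of the throughputs of deterministic fixed-schedule protocols for $n$ stations, restrain $k$ and skew $\Delta$. Section 2 gives the precise model. Put $\Delta_0=\log^3k\,(\log\log k)^2$.

**Theorem A.** *For $4\le k\le n$ and $\Delta_0\le\Delta<\infty$,*
$$\rho^*(n,k,\Delta)=\Theta\left(\frac kn\cdot\frac{\log\Delta}{\sqrt{\Delta\log k}}+\frac{\log k}{n}\right).$$

**Theorem B.** *Let $4\le k\le n$. If $k^2\ln k\le\Delta<\infty$, or if $k=n$ and $\Delta=\infty$, then*
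$$\ln k-5\ln\ln k-O(1)\ \le\ n\,\rho^*(n,k,\Delta)\ \le\ \ln k+\ln\ln k+O(1).$$

All hidden constants are absolute. Since $\rho^*$ is non-increasing in $\Delta$, these theorems and [10] give the following picture.

| Skew | Optimal throughput |
|---|---|
| $\Delta<\Delta_0$ | between $\Omega(k/(n\log^2k))$ and $k/n$ |
| $\Delta_0\le\Delta\le k^2/\log k$ | $\Theta\big(k\log\Delta/(n\sqrt{\Delta\log k})\big)$ |
| $k^2/\log k\le\Delta<\infty$ | $\Theta(\log k/n)$ |
| $\Delta=\infty$, $k=n$ | $(1+o(1))\ln n/n$ |
| $\Delta=\infty$, $k<n$ | $0$, by [10] |

The throughput guaranteed in [10] for a perfect clock thus survives a skew of $\Delta_0$ rounds. Beyond that, the loss is about $\sqrt\Delta$ rather than $\Delta$. The results also say when power is useful. Until $k$ reaches roughly $\sqrt\Delta$, throughput grows only logarithmically with $k$, and after that it grows almost linearly. With no global clock and no restrain, the best schedule beats synchronized Round-Robin by a factor asymptotic to $\ln n$.

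The impossibility proofs choose the offsets at random, so that the stations cannot change their common transmission density faster than the skew allows. A dense period can then be blocked with a few packets. In a sparse period, one packet can destroy several transmissions of a chosen station. For the algorithms, we prove one inequality that holds for all executions of a random schedule simultaneously, and derive both constructions from it.

Our impossibility results do not cover protocols that restart their sequence with every packet, or that use queue sizes or memory. Some such restriction is necessary: Theorem 5.1 achieves throughput $1-\varepsilon$ with three states per station.

### 1.1 Previous and related work

A cap on the number of active stations was studied by Chlebus et al. [3] for routing and by Hradovich et al. [10] for contention resolution. The latter is the closest work to ours. It treats the cases $\Delta=0$ and $\Delta=\infty$, $k<n$, and gives the upper bound $\min\{k/n,1/(3\log n)\}$. Garncarek et al. [7, 8] studied policies that consult only the local queue on an unrestrained channel. They obtained stability for all rates below $1$ with memory, and for rates of order $1/\log n$ without it.

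Fixed sequences with unknown offsets go back to Massey and Mathys [12], as does the idea of averaging over the offsets. Their sequences guarantee each of $n$ stations a rate of about $1/(en)$, which gives that throughput in our model for $k=n$ and $\Delta=\infty$. Kesselheim [11, Theorem 20] proved instability at rate $\ln m/m$ for acknowledgment-based protocols with local clocks, on a particular network of $m$ links in the SINR model.

Chlebus, Kowalski and Rokicki [4] considered acknowledgment-based protocols that restart with each packet. They achieved rate $\Omega(1/(n\log^2n))$ and ruled out rates above $3/(1+\log n)$. Our Lemma 3.2 refines the classical pigeonhole argument behind bounds of this kind, which finds two stations with identical transmission patterns.

Global and local clocks have also been compared for one-shot problems, by Gąsieniec et al. [9] for wake-up and by Cai et al. [2] for randomized latency. De Marco et al. [6] proved a nearly quadratic latency lower bound for deterministic protocols with local clocks and unknown contention. We borrow their dichotomy that sparse sequences can be jammed while dense ones block each other. Cycling through geometrically spaced densities comes from the Decay procedure [1] and from interleaved selectors [10].

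### 1.2 Organization of this paper

Section 2 defines the model. Section 3 proves the impossibility results. Section 4 constructs matching protocols and completes the proofs of Theorems A and B. Section 5 presents the three-state protocol, and Section 6 lists open problems.

## 2 Model

There are $n$ stations, each with a queue. Time consists of rounds $t=1,2,\dots$. If exactly one station transmits in a round, the round is a *success* and the packet leaves its queue. If several transmit, the round is a *collision* and nothing is delivered. We write $\log$ for the binary logarithm and $\ln^+u$ for $\max\{0,\ln u\}$.

**Clocks.** Before the execution, the adversary chooses an offset $o_v\in\{0,\dots,\Delta\}$ for each station $v$. In round $t$ the clock of $v$ shows $t+o_v$. We call $\Delta$ the *skew*. For $\Delta=\infty$ the offsets are arbitrary non-negative integers.

**Protocols.** An *acknowledgment-based*, or *fixed-schedule*, protocol assigns a set $X_v$ of positive integers to every station $v$. The set of stations that are *on* in round $t$ is
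$$S_t=\{v:\ t+o_v\in X_v\}.$$
A station transmits exactly when it is on and has a packet. The sets $X_v$ may depend on $n$, $k$ and $\Delta$, and need not be periodic.

**Channel restrain.** A protocol is *$k$-restrained* if $|S_t|\le k$ for all rounds and all offsets. Letting empty stations stay off would not weaken this requirement, because a burst of $n$ packets makes every queue nonempty.

**Packets arrival.** A $(\rho,b)$-adversary knows the protocol and injects at most $\rho T+b$ packets in any $T$ consecutive rounds. Packets arrive at the start of a round, at stations of the adversary's choice.

**Protocol quality measures.** A protocol is *stable at rate $\rho$* if, for every $b$, the queues stay bounded in every execution against a $(\rho,b)$-adversary. Its *throughput* is the supremum of such rates. Our protocols have queue bounds that are uniform over executions, and each impossibility proof exhibits a single execution with an unbounded queue.

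## 3 Limitations of acknowledgment-based protocols

Throughout this section, fix a $k$-restrained protocol with $k\ge2$ and a finite skew $\Delta\ge1$. Put $D=\Delta+1$, and divide time into *blocks* $I_i=\{iD+1,\dots,(i+1)D\}$ for $i\ge0$.

### 3.1 The price of holding a station

Fix the offsets. A round $t$ is *lone* for a set $Z$ of stations if $|S_t\cap Z|=1$.

**Definition 3.1.** A *plan* for station $x$ on an interval $I$ is a partition of $I$ into intervals $J$, together with a set $Z_J\ni x$ for each of them. Its cost is
$$\sum_J\big(|Z_J|-1+\#\{t\in J:\ t\text{ is lone for }Z_J\}\big).$$
The *price* $\pi_x(I)$ is the least cost of a plan.

Plans can be concatenated. The choice $Z=\{x\}$ shows that $\pi_x(I)$ is at most the number of rounds of $I$ in which $x$ is on.

The adversary *carries out* a plan as follows. At the start of $J$, it gives each $v\in Z_J\setminus\{x\}$ one packet, plus one for each lone round of $J$ in which $v$ is on. Suppose that $x$ starts with more packets than the number of lone rounds of the plan in which it is on. By induction on rounds, all members of $Z_J$ stay nonempty throughout $J$, and they succeed only in lone rounds. Hence the packets injected and the successes of $x$ together number at most the cost of the plan.

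**Lemma 3.1.** *Choose the offsets independently and uniformly from $\{0,\dots,\Delta\}$. If $\mathbb E\sum_x\pi_x(I_i)\le\beta D$ for every $i$, then the throughput is at most $\beta/n$.*

*Proof.* For every $N$, some station $x$ and some offsets satisfy $\sum_{i<N}\pi_x(I_i)\le\beta DN/n$. There are finitely many choices, so one of them works for infinitely many $N$. Fix it.

The prices may be spread unevenly in time, while the adversary's burstiness must be bounded. To handle this, let $\mu_m$ be the least total price of $m$ consecutive blocks. This sequence is superadditive, so $\mu_m/m$ converges to its supremum $\mu$, and $\mu\le\beta D/n$.

Let $\rho>\beta/n$, and put
$$\delta=\frac{\rho D-\mu}{3},\qquad \eta=\frac{\delta^2}{2(\delta+D)}.$$
Choose $m\ge1/\delta$ with $\mu_m\ge(\mu-\eta)m$. Group the blocks into consecutive *phases* of $m$ blocks. A phase is *cheap* if its blocks have total price at most $(\mu+\delta)m$.

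The adversary injects $\lfloor\rho Dm\rfloor$ packets in every phase, so it is a $(\rho,2\rho Dm)$-adversary. In a cheap phase it carries out optimal plans, and gives all the remaining packets to $x$ in the first round. The queue of $x$ then grows by at least $\rho Dm-1-(\mu+\delta)m\ge\delta m$. In any other phase it gives all the packets to $x$, whose queue shrinks by at most $Dm$.

For every $r$, some run of $(r+1)m$ blocks has total price at most $\mu(r+1)m$. This run contains $r$ consecutive phases. If $f$ of them are not cheap, then
$$(r-f)(\mu-\eta)+f(\mu+\delta)\le\mu(r+1),$$
so $f\le(\eta r+\mu)/\delta$. Over these phases the queue of $x$ grows by at least
$$m\big(\delta r-(\delta+D)f\big)\ge m\big(\delta r/2-\mu(\delta+D)/\delta\big).$$
This is unbounded in $r$. ∎

The next lemma bounds the prices in sparse periods. Let
$$g=\max\left\{1,\left\lfloor\frac{\log k}{2\log(D+1)}\right\rfloor\right\}.$$

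**Lemma 3.2.** *Fix the offsets. Let $J$ be an interval of at most $D$ rounds in which at most $2k$ different stations are on, and let $W=\sum_{t\in J}|S_t|$. Then $\sum_x\pi_x(J)\le W/g+3k$.*

*Proof.* For $g=1$ use $Z=\{x\}$ for every $x$. Otherwise, for each station, split the rounds of $J$ in which it is on into consecutive *packs* of $g$ rounds, the last possibly smaller. There are at most $W/g+2k$ packs in total.

Let $R$ be a pack of $x$. If $R$ is also a pack of another station $v$, use $Z=\{x,v\}$ on $[\min R,\max R]$. No round there is lone, so the cost is $1$. If $R$ is a pack of $x$ only, use $Z=\{x\}$, at cost at most $g$. Outside the spans of the packs use $Z=\{x\}$, at no cost.

The interval $J$ has at most $(D+1)^g\le\sqrt k$ subsets of size at most $g$. So the packs that belong to just one station cost at most $g\sqrt k\le k$ together. ∎

### 3.2 Bounds on throughput

Let the offsets be random as in Lemma 3.1, and fix a block $I=I_i$. Any $D$ consecutive clock values meet at most $k$ of the sets $X_v$, since otherwise suitable offsets would violate the restrain. Therefore the set
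$$K=\{v:\ X_v\cap(I_i\cup I_{i+1})\ne\emptyset\}$$
has at most $2k$ members. Stations outside $K$ are never on during $I$, and their price is zero.

For $t\in I$ we have $\mathbb E|S_t|=\Lambda^-(t)+\Lambda^+(t)$, where
$$\Lambda^-(t)=\frac1D\sum_v\big|X_v\cap[t,t+\Delta]\cap I_i\big|,\qquad \Lambda^+(t)=\frac1D\sum_v\big|X_v\cap[t,t+\Delta]\cap I_{i+1}\big|.$$
On $I$, the function $\Lambda^-$ is non-increasing and $\Lambda^+$ is non-decreasing.

We also use the following estimate. If $Y$ is a sum of independent Bernoulli variables with parameters $p_v$ and mean $\Lambda\ge L\ge1$, then
$$\Pr[Y\le1]\le e^{-\Lambda}+\sum_vp_ve^{-(\Lambda-p_v)}\le(1+e\Lambda)e^{-\Lambda}\le(1+eL)e^{-L}.\tag{1}$$

**Theorem 3.3.** *For $2\le k\le n$, $1\le\Delta<\infty$ and $D=\Delta+1$,*
$$\rho^*(n,k,\Delta)=O\left(\frac kn\cdot\frac{\log D}{\sqrt{D\log k}}+\frac{k}{nD}+\frac{\log k}{n}\right).$$

*Proof.* Put $w=\min\{D,k\}$, $L=2\ln w$ and $H=\max\{L,\,k\sqrt{Lg/D}\}$. Let $\Lambda^*=\max\{\Lambda^-,\Lambda^+\}$. By monotonicity, every set of the form $\{t\in I:\Lambda^*(t)<c\}$ is an interval.

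On the interval where $\Lambda^*<H$, we have $\mathbb E\sum_t|S_t|\le2HD$. By Lemma 3.2, its expected total price is at most $2HD/g+3k$.

For each $j\ge0$, the rounds with $2^jH\le\Lambda^*(t)<2^{j+1}H$ form at most two intervals. On each of them use $Z=Z'\cup\{x\}$, where $Z'$ contains every member of $K$ independently with probability $L/(2^jH)$. Then $\mathbb E|Z'|\le2kL/(2^jH)$.

In each round of such an interval, $|S_t\cap Z'|$ is a sum of independent Bernoulli variables with mean at least $L$. A lone round requires $|S_t\cap Z'|\le1$. By (1), this has probability at most $(1+2e\ln w)/w^2\le3/w$. Summing over $j$, the expected cost for each $x\in K$ is at most $8kL/H+3D/w$.

Altogether,
$$\mathbb E\sum_x\pi_x(I)\le\frac{2HD}{g}+3k+\frac{16k^2L}{H}+\frac{6kD}{w}=O\big(k\sqrt{LD/g}+k+LD\big).$$
We have $L=O(\log D)$, $L=O(\log k)$ and $1/g=O(\log D/\log k)$. Lemma 3.1 now gives the claim. ∎

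**Theorem 3.4.** *For $3\le k\le n$ and $k^2\ln k\le\Delta\le\infty$,*
$$\rho^*(n,k,\Delta)\le\frac{\ln k+\ln\ln k+O(1)}{n}.$$

*Proof.* By monotonicity in $\Delta$, we may assume that $\Delta$ is finite. Put $L=\lceil\ln k+\ln\ln k\rceil$. The pair
$$\big(\min\{\lfloor\Lambda^-(t)\rfloor,L\},\ \min\{\lfloor\Lambda^+(t)\rfloor,L\}\big)$$
changes at most $2L$ times in a block. Cut the block at these changes.

On a piece where the entries sum to less than $L$, we have $\mathbb E|S_t|<L+2$. Using $Z=\{x\}$ for each $x$, the expected total cost is at most $L+2$ per round.

On any other piece, $\mathbb E|S_t|\ge L$. Use $Z=K$ for each $x\in K$. By (1), the expected total cost is at most $4k^2$ for the piece, plus $2k(1+eL)e^{-L}=O(1)$ per round.

The expected total price of the block is thus at most $(L+O(1))D+4k^2(2L+1)$. This is $(L+O(1))D$, because $D\ge k^2\ln k$. Apply Lemma 3.1. ∎

## 4 Algorithms

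### 4.1 Tables and turns

We split the stations into groups of at most $k$ and let the groups take long turns. Within its turn, a group follows a finite table.

**Definition 4.1.** A *table of length $F$* assigns a subset of the clock values $\{1,\dots,F+\Delta\}$ to each station of a group. An execution of rounds $1,\dots,F$ is *backlogged at $x$* if station $x$ has a packet in every one of these rounds. The table has *rate $\sigma$* if every execution backlogged at some station contains at least $\sigma F$ successes. This must hold for all offsets in $\{0,\dots,\Delta\}$, all initial queues and all injections.

**Lemma 4.1.** *Let $\Delta$ be finite. If there is a table of length $F$ and rate $\sigma$ for $k'\le k$ stations, then*
$$\rho^*(n,k,\Delta)\ge\frac{\sigma F}{\lceil n/k'\rceil\,(F+2\Delta)}.$$

*Proof.* Form $\lceil n/k'\rceil$ groups of at most $k'$ stations, treating missing members as stations that never receive packets. The groups take turns cyclically. A turn occupies clock values $u+1,\dots,u+F+2\Delta$, and consists of the table followed by $\Delta$ idle values.

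During this turn, the group can be on only in rounds $u+1-\Delta,\dots,u+F+\Delta$. These ranges are disjoint for different turns, so the protocol is $k$-restrained.

Let $C=\lceil n/k'\rceil(F+2\Delta)$ be the cycle length, and suppose $\rho C\le\sigma F$. If a group holds more than $kF$ packets just before round $u+1$, then one of its stations is backlogged for the next $F$ rounds. The group then delivers at least $\rho C$ packets in this turn. Counting from the last turn that it started with at most $kF$ packets, the group never holds more than $kF+2\rho C+b$ packets. ∎

A single station that is always on forms a table of rate $1$ and arbitrary length. Hence $\rho^*(n,k,\Delta)\ge1/n$ for every finite $\Delta$.

### 4.2 Random tables

Consider $k\ge2$ stations and rounds $1,\dots,F$. Suppose that the events $v\in S_t$ are mutually independent, with probabilities $p_{v,t}\le p$. For a fixed set $A$ of stations, put
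$$h_t(A)=\Pr[\,|S_t\cap A|=1\,].$$

Fix a station $x$ and an execution backlogged at $x$. Let $A_t$ be the set of stations other than $x$ whose latest transmission in rounds $1,\dots,t-1$ was part of a collision. We call these stations *pending*, and write $a_t=|A_t|$. Thus $A_1=\emptyset$, and every pending station has a packet. Define the *gain* of round $t$ as
$$\varphi_t=\frac12h_t(A_t)+\mathbf 1[x\in S_t]\cdot\ln^+\frac1{(a_t+1)p}.$$
Here $h_t(A_t)$ is the value of the deterministic function $h_t$ at the set $A_t$.

The next lemma says that an adversary who knows the whole table can cancel only $O(\log k)$ units of gain for each success that it concedes.

**Lemma 4.2.** *Suppose $k^{-3}\le p\le1$ and $pF\ge12k\ln k$. With probability at least $1-2e^{-pF/4}$, every execution backlogged at $x$ satisfies*
$$\sum_{t=1}^F\varphi_t\le4s\ln k+2pF,\tag{2}$$
*where $s$ is its number of successes.*

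*Proof.* By the Chernoff bound, $x$ is on at most $2pF$ times, except with probability $e^{-pF/3}$. Condition on the rounds in which $x$ is on, and assume this bound. Let $\psi_t$ be $\varphi_t$ with its first term omitted when $x$ is on. Then $\sum\varphi_t\le\sum\psi_t+pF$.

A *transcript* is a sequence $T_1,\dots,T_F$ of sets of stations other than $x$, read as the sets of transmitters. It determines which rounds are successes, and it determines all $A_t$ and $\psi_t$. Call it *feasible* if
$$A_t\cap S_t\subseteq T_t\subseteq S_t\quad\text{for all }t.$$
Every execution backlogged at $x$ has a feasible transcript. A fixed transcript is feasible with probability $\prod_tq_t$, where
$$q_t=\Pr[S_t\cap A_t=T_t\cap A_t]\prod_{v\in T_t\setminus A_t}p_{v,t}.$$

Put $y=k^{-3}$ and $\mu=p/k^2$. Give round $t$ the weight $w_t=y^{a_{t+1}-a_t}$, multiplied by a further factor $y/2$ if the round is a success. Explicitly:

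- a silent round or a collision has weight $y^{|T_t\setminus A_t|}$;
- a success of a pending station has weight $1/2$;
- any other success has weight $y/2$.

In all cases $w_t\le y^{|T_t\setminus A_t|}$. Fix $T_1,\dots,T_{t-1}$ and sum over $T_t$. We have
$$\sum_{T_t}q_t\,y^{|T_t\setminus A_t|}=\prod_{v\notin A_t\cup\{x\}}(1+yp_{v,t})\le e^\mu\le1+2\mu.\tag{3}$$

If $x$ is off, the choices $T_t=\{v\}$ with $v\in A_t$ contribute $h_t(A_t)$ to (3), and their true weight is half as large. Hence $\sum q_tw_t\le1+2\mu-h_t(A_t)/2$.

If $x$ is on, the choice $T_t=\emptyset$ contributes at least $1-a_tp$ to (3), and its true weight is $y/2$. Hence $\sum q_tw_t\le a_tp+2\mu+y/2\le(a_t+1)p$. The bound $1+2\mu$ holds as well.

In both cases,
$$\sum_{T_t}q_t\,w_t\,e^{\psi_t-2\mu}\le1.$$
Summing successively over $T_F,T_{F-1},\dots,T_1$ gives
$$\mathbb E\sum_{\text{feasible transcripts}}\ \prod_tw_te^{\psi_t-2\mu}\le1.$$
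By Markov's inequality, with probability at least $1-e^{-pF/4}$ every term of this sum is at most $e^{pF/4}$. Finally, $\prod_tw_t=(y/2)^sy^{a_{F+1}}\ge(y/2)^sy^k$. Therefore
$$\sum_t\psi_t\le s\ln(2k^3)+3k\ln k+2\mu F+pF/4\le4s\ln k+pF.\qquad∎$$

### 4.3 The flat protocol

**High level description.** Every station is on with density slightly below $\ln k/k$. This is just low enough that many pending stations cannot block the channel for long. When few stations are pending, the adversary needs a new packet for almost every transmission of the backlogged station that it wants to destroy.

**Lemma 4.3.** *Let $k$ be sufficiently large, $p=(\ln k-5\ln\ln k)/k$ and $F=k^7$. There are schedules of period $F$ for $k$ stations with the following property. For arbitrary offsets, any $F$ consecutive rounds throughout which some fixed station has a packet contain at least $(1-22/\ln k)\,pF$ successes.*

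*Proof.* Put each residue modulo $F$ into each $X_v$ independently with probability $p$. By periodicity, it suffices to consider rounds $1,\dots,F$ and the $F^k$ offset vectors modulo $F$. Fix one of these vectors and a station $x$.

Let $\tau=(p\ln k)^{-2}$. Call a pair $(t,v)$ with $v\ne x$ *close* if $x$ and $v$ are both on in round $t$, and also in some round $t'\ge1$ with $t-\tau\le t'<t$. We require three events:

1. The conclusion of Lemma 4.2 holds.
2. Station $x$ is on at least $(1-1/\ln k)\,pF$ times.
3. There are at most $2pF/\ln k$ close pairs.

The expected number of close pairs is at most $kFp^4\tau\le pF/\ln k$. Changing one set $S_t$ changes this number by at most $2k$.

We use the bounded differences inequality [13]. It states that a function of $F$ independent variables, each of which affects it by at most $c$, deviates from its mean by $u$ in a given direction with probability at most $\exp(-2u^2/(c^2F))$. With $u=pF/\ln k$, the second and third events each fail with probability at most $e^{-k^3/8}$. There are only $kF^k=e^{O(k\log k)}$ choices of offsets and of $x$. Hence some schedules satisfy all three requirements for all choices.

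Consider an execution backlogged at $x$, with $s$ successes. We may assume $s\le pF$. By (2), $\sum_th_t(A_t)\le9pF\ln k$. On the other hand,
$$h_t(A_t)=a_tp(1-p)^{a_t-1}\ge a_tp(1-p)^k\ge a_tp\,\frac{\ln^5k}{2k}.$$
It follows that
$$\sum_ta_t\le\frac{18kF}{\ln^4k},\qquad\text{and so}\qquad\frac1\tau\sum_ta_t\le\frac{18pF}{\ln k}.\tag{4}$$

Every round in which $x$ is on is a success of $x$ or a collision. For each such collision, choose another transmitter as its *partner*. At most $k$ collisions are the first ones with their partner. Take any other collision, in round $t$ and with partner $v$, and let $t'$ be the preceding collision with the same partner. One of the following holds.

- Station $v$ succeeds between $t'$ and $t$. We charge the collision to that success. No success is charged twice.
- We have $t-t'\le\tau$. Then $(t,v)$ is close.
- Station $v$ is pending throughout $(t',t]$, and $t-t'>\tau$. For each $v$ these intervals are disjoint, so by (4) this happens at most $18pF/\ln k$ times.

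Consequently $(1-1/\ln k)\,pF\le s+k+20pF/\ln k$. Since $k\le pF/\ln k$, the lemma follows. ∎

**Theorem 4.4.** *Let $3\le k\le n$. If $\Delta<\infty$, or if $k=n$ and $\Delta=\infty$, then*
$$\rho^*(n,k,\Delta)\ge\frac{\ln k-5\ln\ln k-O(1)}{n}.$$

*Proof.* We may assume that $k$ is large. Let $G=\lceil n/k\rceil$ and $k'=\lceil n/G\rceil$. Then $k/2\le k'\le k$, $\lceil n/k'\rceil\le G$ and $Gk'\le n(1+2/k)$.

Repeating the schedules of Lemma 4.3 for $k'$ stations gives arbitrarily long tables of rate at least $(\ln k'-5\ln\ln k'-22)/k'$. For finite $\Delta$, apply Lemma 4.1 and let the length tend to infinity.

For $k=n$ and $\Delta=\infty$, run the periodic schedules forever. The queue estimate from Lemma 4.1 applies with a single group and no idle values. ∎

### 4.4 The layered protocol

**High level description.** When the skew is smaller, we can afford a much higher *base* density $p$. The adversary can block it by keeping about $\ln(1/p)/p$ stations pending. To release these stations, we insert periods of lower densities.

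Each such period must be longer than the skew, so the order of densities matters. A small crowd is cheap to rebuild, so its density must recur soon. A large crowd can wait longer, but needs many rounds at its density. We meet these two needs by interleaving two orders.

**Technical description.** Let $k$ be large, $\Delta_0\le\Delta\le k^2$ and $D=\Delta+1$. Define
$$P=\left\lceil\sqrt{D/\ln k}\right\rceil,\qquad p=\frac1P,\qquad \ell=\lceil\log k\rceil,\qquad m_j=2^j\,\frac{P\ln P}{4}\quad(0\le j<\ell).$$
The table consists of $M=2^{6\ell}$ *segments*, followed by $\Delta$ idle values. Each segment has three *parts* of $2D$ clock values, so $F=6DM$.

For $1\le i\le M$, let $\nu(i)$ be the largest $j<\ell$ such that $2^j$ divides $i$. The three parts of segment $i$ have densities
$$p,\qquad 1/m_{\nu(i)},\qquad 1/m_{i\bmod\ell}.$$
Each station receives each clock value independently, with the density of the part containing it.

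**Lemma 4.5.** *For sufficiently large $k$ and $\Delta_0\le\Delta\le k^2$, some table of this form has rate $\Omega\big(\log\Delta/\sqrt{\Delta\log k}\big)$.*

*Proof.* Put $\gamma=(\ln P)/P$. We have $P\ge\ln k\ln\ln k$, so $\gamma\le2/\ln k\le4/\ell$. Also $m_0\ge P$, so all densities are at most $p$. Moreover $p\ge k^{-3}$ and $pF\ge k^6$, so Lemma 4.2 applies.

We divide rounds $1,\dots,F$ into segments and parts in the same way as the clock values. Call the first $D$ rounds of a part *pure*. In a pure round, every clock shows a value from that part, whatever the offsets.

In the first part of each segment, fix $\lfloor D/P\rfloor\ge D/(2P)$ disjoint intervals of $P$ pure rounds, called *chunks*. For fixed offsets and a fixed station $x$, each chunk contains a round in which $x$ is on with probability at least $1-1/e$, independently of the other chunks. So at least half of the chunks do, except with probability $e^{-\Omega(M)}$.

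There are $kD^k=e^{O(k\log k)}$ choices of offsets and of $x$, and $M\ge k^6$. Hence some table has this property and satisfies the conclusion of Lemma 4.2 for all choices. Fix such a table, and an execution backlogged at $x$ with $s$ successes.

Define the *score* of a set $U$ of rounds as
$$\operatorname{sc}(U)=\sum_{t\in U}\big(\varphi_t+|a_{t+1}-a_t|\ln k\big).$$
The sequence $a_t$ decreases only at successes, and then by one. Its total variation is therefore at most $2s+k$. By (2),
$$\operatorname{sc}([1,F])\le6s\ln k+3pF.\tag{5}$$
We show that the total score is $\Omega(\gamma F)$. Call a segment *crowded* if $a_t\ge m_0$ in one of its rounds.

*Case 1: at least $M/4$ segments are crowded.* In a crowded segment, choose $t$ and $j<\ell$ with $m_j\le a_t<2m_j$. Divide the segments into consecutive runs of $2^{j+1}$, and let $U$ be the set of rounds of the run containing $t$. Then $|U|=12\cdot2^jD$.

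If the number of pending stations differs from $a_t$ by at least $m_j/2$ somewhere in $U$, then
$$\operatorname{sc}(U)\ge\frac{m_j\ln k}{2}=\frac{2^j\gamma P^2\ln k}{8}\ge\frac{2^j\gamma D}{8}=\frac{\gamma|U|}{96}.$$

Otherwise this number stays in $[m_j/2,\,3m_j]$ throughout $U$. In each pure round $u\in U$ of density $1/m_j$ we then have
$$h_u(A_u)\ge\tfrac12(1-1/m_j)^{3m_j}\ge e^{-6}/2.$$
The run contains a segment with $\nu(i)=j$, and at least $\lfloor2^{j+1}/\ell\rfloor$ segments with $i\equiv j\pmod\ell$. It thus has at least $2^{j+1}/\ell$ parts of density $1/m_j$, containing at least $|U|/(6\ell)\ge\gamma|U|/24$ pure rounds.

In both situations $\operatorname{sc}(U)\ge e^{-6}\gamma|U|/96$. Any two of the chosen runs are nested or disjoint. The maximal ones are therefore disjoint, and they cover all crowded segments. The total score is $\Omega(\gamma F)$.

*Case 2: fewer than $M/4$ segments are crowded.* At least a quarter of all chunks lie in segments that are not crowded and contain a round $t$ in which $x$ is on. We claim that each of these chunks has score at least $\frac12\ln P$.

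- If $a_t+1\le\sqrt P$, then already $\varphi_t\ge\frac12\ln P$.
- If $a_t+1>\sqrt P$ and $a_u<\sqrt P/2$ for some round $u$ of the chunk, then the variation within the chunk is at least $\sqrt P/2-1\ge\ln P$.
- Otherwise, in every round $u$ of the chunk, $z=a_up$ lies in $[1/(2\sqrt P),\,(\ln P)/4]$. The function $ze^{-2z}$ attains its minimum over this interval at an endpoint, so $h_u(A_u)\ge ze^{-2z}\ge1/(6\sqrt P)$. The chunk has score at least $\sqrt P/12\ge\frac12\ln P$.

The total score is then at least
$$\frac M4\cdot\frac D{2P}\cdot\frac{\ln P}{2}=\frac{\gamma F}{96}.$$

In both cases, (5) gives $6s\ln k\ge(c\ln P-3)\,pF$ for an absolute constant $c>0$. Since $P$ grows with $k$, we get $s=\Omega(\gamma F/\ln k)$. Finally, $P=\Theta(\sqrt{D/\ln k})$ and $\ln P\ge\frac13\ln D$, which gives the stated rate. ∎

### 4.5 Optimality of the protocols

*Proof of Theorem A.* The upper bound is Theorem 3.3. Its term $k/(nD)$ is absorbed by the first term, because $D\ge\log k$.

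For the lower bound, suppose first that $k$ is below a suitable absolute constant. Then the claimed value is $\Theta(1/n)$, and we know that $\rho^*\ge1/n$. For larger $k$, Theorem 4.4 gives the term $\log k/n$. If $\Delta>k^2$, this term dominates the other up to a constant factor. If $\Delta\le k^2$, apply Lemma 4.1 to the table of Lemma 4.5. Since $F\ge2\Delta$, the throughput is at least $k/(4n)$ times the rate of that table. ∎

*Proof of Theorem B.* Combine Theorems 3.4 and 4.4. ∎

## 5 A protocol with three states

We now let a station keep one of three states in addition to its clock and queue. It still never listens and sends no control bits. Its only feedback is whether its own transmission succeeded. The idea of keeping the channel after a success comes from Reservation-ALOHA [5].

**Theorem 5.1.** *For every $n$ and $0<\varepsilon<1$, a deterministic protocol of this kind achieves throughput at least $1-\varepsilon$ in each of the following settings:*

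*(a) a $2$-restrained channel with any given finite skew;*

*(b) an unrestrained channel with arbitrary offsets.*

*Proof.* Each station has designated *probe* rounds. Fix an integer $R\ge2/\varepsilon$.

In setting (a), also take $R>\Delta$. Station $v$ probes when its clock is congruent to $vR$ modulo $nR$. Probes of different stations never coincide.

In setting (b), choose distinct primes $q_v>nR$. Station $v$ probes when $q_v$ divides its clock. Among any $n$ consecutive probes of one station, each other station shares at most one.

In both settings there is a number $T$ such that any $T$ consecutive rounds contain, for each station, a probe shared with nobody. Moreover, any $L$ consecutive rounds contain at most $L/R+n$ probes. Choose an integer $L$ with $(2n+1)T+n\le\varepsilon L/2$. The states are as follows.

- **New.** The station does not transmit. If it has a packet when its clock is divisible by $L$, it becomes Ready.
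- **Ready.** The station transmits in its probe rounds. After a success it becomes Holder.
- **Holder.** The station transmits in every round.

Every station starts as New, and returns to New whenever its queue becomes empty. While a Holder exists, no other station can succeed, so there is at most one Holder. In setting (a), at most two stations are therefore on in any round.

Divide time into windows of $L$ rounds. Suppose that the system holds more than $2nL$ packets at the start of a window. Then some station $x$ stays nonempty for two windows, and is Ready or Holder throughout the second.

In that second window, each station changes from New to Ready at most once, so it has at most two periods as Holder. Hence there are at most $2n+1$ stretches without a Holder. Each lasts at most $T$ rounds, because an unshared probe of $x$ ends it. A round with a Holder is a success unless somebody probes. The window thus has at most $(2n+1)T+L/R+n\le\varepsilon L$ unsuccessful rounds.

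Let $\rho\le1-\varepsilon$. Counting from the last window that started with at most $2nL$ packets, the system never holds more than $(2n+3)L+b$ packets. ∎

For comparison, the full-sensing protocol of [10] achieves throughput close to $1$ using restrain $3$, listening, collision detection and a perfect clock.

## 6 Conclusions and discussions

We have determined the throughput of deterministic fixed schedules on a restrained channel, up to a constant factor, for every finite skew of at least $\log^3k\,(\log\log k)^2$. For large skew we have also determined the leading constant. Below the first threshold, the bounds given here leave a factor of $O(\log^2k)$.

Our tables are not explicit, and their analysis assumes that the offsets stay fixed. It would be useful to remove either restriction.

For protocols that restart their sequence with every packet and have no global clock, our results do not narrow the gap between $\Omega(1/(n\log^2n))$ and $O(1/\log n)$ from [4]. The argument of Section 3 breaks down there because a packet left over from an earlier plan determines the phase of its station, so the adversary cannot reuse that station freely.
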